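# THE LEAST PENALTY PARAMETER OF THE AUGMENTED LAGRANGIAN IN RANDOM NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian of a nonconvex program can have a global saddle point only when its penalty parameter reaches a threshold $r^*$. We determine the asymptotic distribution of $r^*$ when a Gaussian polynomial is minimized on the unit sphere of $R^n$ subject to $m$ independent equations of the same kind. The polynomials are forms of a fixed degree $d\ge3$, or even polynomials whose covariance satisfies a nondegeneracy condition. If $m/n\to0$, the distribution function of $r^*$ is uniformly approximated by the $m$th power of an explicit linear fractional function. If also $m\to\infty$, then $r^*/m$ has a Fréchet limit. Two-sided estimates persist while $m$ is at most a small multiple of $n$. For forms, with $m\to\infty$ and $m/n\to0$, the duality gap left by each fixed penalty is found to leading order.

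**1. Introduction.** Let $S$ be the unit sphere in $R^n$, let $f_0,\dots,f_m$ be polynomials, and put $f=(f_1,\dots,f_m)$. The subject of this paper is the problem

$$\text{minimize } f_0(x)\ \text{ over } x\in S \text{ subject to } f(x)=0. \tag{P}$$

Its augmented Lagrangian is $L(x,y,r)=f_0(x)+y\cdot f(x)+r|f(x)|^2$. In terms of the perturbation function $p(u)=\inf\{f_0(x)\mid x\in S,\ f(x)=u\}$, the dual function is

$$g(y,r)=\min_{x\in S}L(x,y,r)=\inf_u\{p(u)+y\cdot u+r|u|^2\}. \tag{1.1}$$

Rockafellar [7] showed that $g$ attains the value $p(0)$ exactly when (P) is *stable of degree* 2, meaning that $p$ has a $C^2$ minorant near $0$ which agrees with it at $0$. (He works with inequalities and notes that equations can be treated in the same way.) He expected most problems to have this property, so that they could be solved with $r$ bounded. This leaves the question of how large the bound usually is. Define

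$$r^*=\inf\{r\ge0\mid g(y,r)=p(0)\text{ for some }y\}, \tag{1.2}$$

with $r^*=+\infty$ if there is no such $r$. We ask for the probability distribution of $r^*$ and its dependence on the number of constraints.

Fix a polynomial $\xi(t)=\sum_{l=2}^d\gamma_l^2t^l$, and let

$$f_i(x)=n^{-1/2}\sum_{l=2}^d\gamma_l\langle G_i^{(l)},x^{\otimes l}\rangle,\qquad i=0,\dots,m, \tag{1.3}$$

where the tensors $G_i^{(l)}$ have independent standard normal entries. The $f_i$ are thus independent spherical spin glass Hamiltonians with covariance $\xi(x\cdot x')/n$. As $n\to\infty$, the maximum of $f_0$ tends to a constant $E$, and its radial derivative at a maximizer tends to a constant $R\ge2\sqrt{\xi''(1)}$. Formulas for both are recalled in §2. We call $\xi$ *admissible* if either

- $\xi(t)=t^d$ with $d\ge3$ (the case of *forms*), or
- $\xi$ is even, has degree at least 4, and satisfies $R>2\sqrt{\xi''(1)}$.

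Let $\Delta$ be the smaller root of $\xi''(1)\Delta+1/\Delta=R$, and set

$$\theta=\frac{\xi'(1)\Delta}{E},\qquad \pi(r)=\frac{1+2Er}{\theta^{-1}+2Er}. \tag{1.4}$$

For admissible $\xi$ one has $0<\theta<1$. We prove in §3 that, for such $\xi$ and any sequence $m=m(n)\ge1$ with $m/n\to0$,

$$\sup_{r\ge0}\big|\Pr\{r^*\le r\}-\pi(r)^m\big|\to0. \tag{1.5}$$

Thus $r^*$ behaves like the largest of $m$ independent thresholds, one for each constraint. When $m\to\infty$ it is of order $m$, and it remains random on that scale. Formula (1.5) is deduced from an estimate that holds for all $m$ up to a small multiple of $n$ (Theorem 2). For forms, with $m\to\infty$ and $m/n\to0$, we show in §4 that each fixed $r$ leaves the gap

$$p(0)-\sup_yg(y,r)=\frac mn\left[\frac{\log(1/\pi(r))}{2(1-\theta)E}+o(1)\right] \tag{1.6}$$

with probability tending to 1. The same function $\pi$ therefore governs both the chance that a penalty suffices and the amount by which it fails.

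The existence of a finite threshold has been studied extensively; see Shapiro and Sun [10] and Dolgopolik [5]. Gu, Ahmed and Dey [6] bound the bit length of an exact norm penalty in mixed integer quadratic programming. On the probabilistic side, Burer and Ye [2] prove that the semidefinite relaxation is exact with high probability for a class of random quadratic programs with many more variables than constraints. These works do not give a distribution for $r^*$.

Our information about a single function (1.3) comes from [1], [4], [9], [11] and [12]. Its use rests on the following picture. The joint range of $f_0,\dots,f_m$ reaches almost to distance $E$ in every direction, but its outer boundary consists of caps with the smaller radius of curvature $\theta E$. We measure the part of this boundary that a paraboloid can touch by sliding test surfaces against it, as in the Alexandrov–Bakelman–Pucci method (cf. Savin [8]). The underlying distinction between smooth motion of a minimizer and jumps between minimizers is familiar in the physics of glasses [13].

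**2. The functions near their extreme values.** From now on $\xi$ is admissible. The letter $C$ and the constants in $O(\cdot)$ depend only on $\xi$. An event is *overwhelming* if its probability is at least $1-e^{-cn}$ for large $n$, where $c>0$ may depend on $\xi$ and on any tolerances that have been fixed.

Let $H$ have the law of $f_0$, and put $N_\varepsilon=\{x\in S\mid H(x)\ge E-\varepsilon\}$. We write $\partial$ for Euclidean derivatives and $\nabla$ for derivatives on $S$. Then

$$M(x):=-\nabla^2H(x)=(x\cdot\partial H(x))I-W(x),$$

where $W(x)$ is the restriction of $\partial^2H(x)$ to the tangent space. For fixed $x$, the matrix $W(x)$ is Gaussian orthogonal with off-diagonal variance $\xi''(1)/n$, and $\nabla H(x)$ is normal with covariance $\xi'(1)I/n$.

According to [4] and [9, Props. 1.1, 1.2],

$$E=\min_z\frac12\int_0^1\Big(\xi''z+\frac1z\Big)dt,\qquad R=\xi''(1)z(1)+\frac1{z(1)}. \tag{2.1}$$

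The minimum is over positive, nonincreasing, concave functions on $[0,1]$, and the second formula refers to the minimizer. Varying $z$ by a constant factor gives $E=\int\xi''z=\int1/z$. Hence $E\ge\xi'(1)z(1)\ge\xi'(1)\Delta$. Equality would force $z\equiv\Delta$ and $\xi'(1)\Delta^2=1$, whereas $\Delta^2\le1/\xi''(1)<1/\xi'(1)$. Therefore $\theta<1$.

Three facts will be needed.

(a) Overwhelmingly, the derivatives of $H$ of order at most 3 are bounded on $S$ by $C$ in operator norm. For each $\varepsilon>0$, the event $|\max H-E|\le\varepsilon$ is overwhelming [9, Prop. 1.9].

(b) For each $\delta>0$ there is $\varepsilon>0$ such that, overwhelmingly, $|\partial H(x)-Rx|\le\delta$ throughout $N_\varepsilon$ [9, Prop. 1.2].

(c) There are $c_0,\varepsilon_0>0$ such that, overwhelmingly, $M(x)\ge c_0I$ throughout $N_{\varepsilon_0}$.

For even $\xi$, assertion (c) is [9, Cor. 1.4]. For forms it follows from the Kac–Rice formula, in this way. Here $R=dE>2\sqrt{d(d-1)}$ by [1], [11]. By [12, (4.1) and Lemma 6] there are $c_0,c>0$ with the following property for all small $\varepsilon$: the expected number of critical points with $|H-E|\le\varepsilon$ at which $M\ge2c_0I$ fails is at most $e^{-cn}$ times the expected number of all critical points in that range. The exponential growth rate of the latter tends to $0$ with $\varepsilon$ [1, Thm. 2.8], [11]. So for small $\varepsilon$ it is overwhelming that $M\ge2c_0I$ at every critical point in $N_\varepsilon$.

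Each component of $N_\varepsilon$ contains a local maximizer $x$. By (a), we have $M\ge c_0I$ on a ball of some fixed radius $\eta$ about $x$, and $H\le H(x)-c_0\eta^2/2$ on its boundary. If $4\varepsilon<c_0\eta^2$, the component cannot leave the ball. This proves (c). In either case we may suppose that $c_0\le R-2\sqrt{\xi''(1)}$.

Now put $F=(-f_0,f_1,\dots,f_m)$, and let $\Sigma$ be the unit sphere of $R^{m+1}$. The law of $F$ is invariant under rotations of $R^{m+1}$. For $w\in\Sigma$ write

$$H_w=w\cdot F,\qquad M_w=-\nabla^2H_w,\qquad \Pi_w=I-ww^T,$$

and let $J=J(x)$ be the derivative of $F$ on the tangent space at $x$.

THEOREM 1. *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Given $\varepsilon'\in(0,\varepsilon)$, there are $\alpha,c>0$ such that, for large $n$ and $1\le m\le\alpha n$, with probability at least $1-e^{-cn}$ the following hold for all $w\in\Sigma$:*

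(i) *the derivatives of $H_w$ of order at most 3 are bounded by $C$, and $|\max H_w-E|\le\varepsilon'$;*

(ii) *at each $x$ with $H_w(x)\ge E-\varepsilon$, one has $M_w\ge(c_0/2)I$ and*

$$\|JM_w^{-1}J^T-\theta E\,\Pi_w\|\le\delta. \tag{2.2}$$

*Proof.* It suffices to obtain $O(\delta)$ in (2.2), for small $\delta$. We begin with two further properties of a single function $H$. The first is that, for small $\varepsilon$, overwhelmingly

$$n^{-1}\operatorname{tr}M(x)^{-1}=\Delta+O(\delta)\quad\text{for all }x\in N_\varepsilon. \tag{2.3}$$

Let $\phi(t)=1/\max\{R-t,c_0/2\}$. By (b) and (c), the left side of (2.3) equals $n^{-1}\operatorname{tr}\phi(W(x))+O(\delta)$. For fixed $x$, the mean of this trace tends to the integral of $\phi$ against the semicircle law of variance $\xi''(1)$, which is $\Delta$. As $\phi$ is Lipschitz, Gaussian concentration bounds the probability of a deviation $\delta$ by $2\exp(-\delta^2n^2/C)$. A union bound over a $\delta$-net of $S$, together with (a), gives (2.3).

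The second property is that, for any $\beta>0$ and all small $\varepsilon$, overwhelmingly

$$N_\varepsilon\text{ contains a }2\delta\text{-net of itself with at most }e^{\beta n}\text{ points}. \tag{2.4}$$

The argument for this is known; cf. [3] and [9, footnote 2]. Let $B$ be an independent copy of $H$. Overwhelmingly $\max(H+\sqrt\varepsilon B)\le E\sqrt{1+\varepsilon}+\varepsilon$, and therefore $\sup_{N_\varepsilon}B\le C\sqrt\varepsilon$. Given $H$, this supremum is concentrated about its conditional mean, so that mean too is overwhelmingly at most $C\sqrt\varepsilon$.

If $|x\pm x'|\ge\delta$ for both signs, the variance of $B(x)-B(x')$ is at least $\xi(1)\delta^2/n$. By Sudakov's inequality, a family of $k$ points of $N_\varepsilon$ separated in this sense has $\log k\le C\varepsilon n/\delta^2$. The balls of radius $\delta$ about a maximal family and its negatives cover $N_\varepsilon$. This yields (2.4).

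We turn to $F$. The derivative bounds in (i) follow from (a) by a union bound over a $\frac12$-net of $\Sigma$, provided $\alpha$ is small.

Fix $w$, and condition on a realization of $H=H_w$ satisfying (a), (b), (c), (2.3) and (2.4). For a unit vector $e\perp w$, the function $H_e$ is independent of $H$. At a point $x$ of the net in (2.4), the Gaussian quadratic form

$$e^TJM_w^{-1}J^Te=\nabla H_e\cdot M_w^{-1}\nabla H_e$$

has mean $\xi'(1)\Delta+O(\delta)=\theta E+O(\delta)$. It deviates from its mean by more than $\delta$ with probability at most $2e^{-c_1\delta^2n}$, where $c_1$ depends only on $\xi$. Take $\beta=c_1\delta^2/4$ and $\alpha\log9\le\beta$. We may then sum these probabilities over the net of points $x$ and a $\frac14$-net of vectors $e$. Since also $|J^Tw|=|\nabla H|\le\delta$ by (b), estimate (2.2) holds with $O(\delta)$ at every point of the net.

It extends to all of $N_\varepsilon$. Indeed, extend $J$ by zero and $M_w$ by the identity in the radial direction. Both are then $C$-Lipschitz in $x$, and $M_w^{-1}$ is bounded on $N_\varepsilon$.

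Thus, for a single $w$, assertion (ii) and the bound $|\max H_w-E|\le\varepsilon'/2$ fail with probability at most $e^{-c_2n}$, where $c_2$ does not depend on $m$. Take a net of $\Sigma$ whose mesh is a small multiple of $\min\{\delta,\varepsilon'\}$. For $\alpha$ small enough it has at most $e^{c_2n/2}$ points. The functions $H_w$ and $M_w$ are $C$-Lipschitz in $w$, so the conclusions pass to all $w$ after $\varepsilon$ is halved.

COROLLARY 1.1. *Suppose* (i) *and* (ii) *hold with $\delta\le\theta E/2$, and let $H_w(x)\ge E-\varepsilon$. Then*

$$|J^Ty|\ge|y|/C\quad\text{for all }y\perp w. \tag{2.5}$$

*Let $K$ be the compression of $JM_w^{-1}J^T$ to $w^\perp$. For every $b\perp w$ with $|b|\le1/C$ there is a tangent vector $v$ such that*

$$\Pi_wF(\exp_xv)=\Pi_wF(x)+b,\qquad v=M_w^{-1}J^TK^{-1}b+O(|b|^2). \tag{2.6}$$

*Proof.* For (2.5), observe that $\theta E|y|^2/2\le y^TKy\le2|J^Ty|^2/c_0$. The operator $A=M_w^{-1}J^TK^{-1}$ is a right inverse of $\Pi_wJ$ with norm $O(1)$. Substituting $v=Ab'$ turns the equation in (2.6) into $b'+O(|b'|^2)=b$. The remainder has derivative $O(|b'|)$, so the contraction principle applies.

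**3. The distribution of the least penalty.** The main estimate has an error which decreases as $r$ increases. This is what allows $r$ to grow with $m$.

THEOREM 2. *Let $\xi$ be admissible and $\delta>0$. There are $\alpha,c>0$ such that, for all large $n$, all $1\le m\le\alpha n$ and all $r\ge0$,*

$$(1-e^{-cn})\,\pi(r)^me^{-\delta m/(1+r)}\le\Pr\{r^*\le r\}\le\pi(r)^me^{\delta m/(1+r)}+e^{-cn}. \tag{3.1}$$

*Proof.* Again it suffices to obtain $O(\delta)$ in place of $\delta$, for small $\delta$. Apply Theorem 1 with $\varepsilon'\le\delta^2$ and with $\varepsilon'/\varepsilon$ sufficiently small. Let $\mathcal G$ be the event described there; it is invariant under rotations of $F$. We work on $\mathcal G$. Put

$$Q=F(S),\qquad \rho(\omega)=\max\{t\mid t\omega\in Q\}\quad\text{for }\omega\in\Sigma.$$

By (i), every $q\in Q$ has $|q|\le E+\varepsilon'$. At a maximizer of $H_\omega$ we therefore have $|\Pi_\omega F|=O(\sqrt{\varepsilon'})$. By (2.6), a step of length $O(\sqrt{\varepsilon'})$ makes $\Pi_\omega F$ vanish, and it lowers $H_\omega$ by only $O(\varepsilon')$. Hence $\rho$ is well defined, and

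$$\rho(\omega)=E+O(\varepsilon')\quad\text{for all }\omega\in\Sigma. \tag{3.2}$$

Let $X_r$ be the set of $\omega$ for which some $y\perp\omega$ satisfies

$$(\omega+y)\cdot q-\rho(\omega)\le r|\Pi_\omega q|^2\quad\text{for all }q\in Q. \tag{3.3}$$

For $k\ge0$, let $Z_k$ be the set of $\omega$ for which some $y\perp\omega$ satisfies

$$(\omega+y)\cdot q-\rho(\omega)\le k(|q|-\omega\cdot q)\quad\text{for all }q\in Q. \tag{3.4}$$

Choose $x$ with $F(x)=\rho(\omega)\omega$. At this point both inequalities are equations, and their right sides have zero derivative. Either inequality thus implies $J^T(\omega+y)=0$. By (3.2), $H_\omega(x)$ is within $O(\varepsilon')$ of its maximum, so $|J^T\omega|=O(\sqrt{\varepsilon'})$. It follows from (2.5) that

$$y\text{ is determined by }\omega,\quad\text{and}\quad|y|=O(\sqrt{\varepsilon'}). \tag{3.5}$$

For $\omega=e_0=(1,0,\dots,0)$, inequality (3.3) says that $g(-y,r)=p(0)$. By (3.5) the multiplier does not depend on $r$, so the infimum in (1.2) is attained when finite. Consequently $r^*\le r$ if and only if $e_0\in X_r$. Let $\sigma$ denote the uniform probability measure on $\Sigma$. Invariance under rotations gives

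$$\Pr(\mathcal G\cap\{r^*\le r\})=\mathbb E\,[1_{\mathcal G}\,\sigma(X_r)]. \tag{3.6}$$

The rest of the proof is a deterministic computation of $\sigma(X_r)$.

By (3.2) and (3.5), the common left side of (3.3) and (3.4) can be positive only if $\omega\cdot q$ and $|q|$ are both $E+O(\delta)$. For such $q$,

$$|q|-\omega\cdot q=\frac{|\Pi_\omega q|^2}{|q|+\omega\cdot q}=(1+O(\delta))\frac{|\Pi_\omega q|^2}{2E}.$$

Therefore

$$Z_{2Er(1-C\delta)}\subset X_r\subset Z_{2Er(1+C\delta)}. \tag{3.7}$$

The advantage of (3.4) is that it arises from a maximization over $Q$ with a parameter in $\Sigma$. For $0\le a<1$ and $\zeta\in\Sigma$, consider

$$h(\zeta)=\max_{q\in Q}\{\zeta\cdot q-a|q|\}. \tag{3.8}$$

Let $Y_a$ be the set of directions $\omega=q/|q|$ of maximizers in (3.8), as $\zeta$ ranges over $\Sigma$. We claim that

$$Z_{a/(1-a)}\subset Y_a\subset Z_{(1+C\delta)a/(1-a)}. \tag{3.9}$$

Suppose $q$ is a maximizer, and put $b=\zeta\cdot\omega-a$. Then $b\le1-a$, while $b|q|=h(\zeta)\ge(1-a)\rho(\zeta)$. Thus $b=(1-a)(1+O(\delta))>0$, and maximality forces $|q|=\rho(\omega)$. Write

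$$\zeta=a\omega+b(\omega+y),\qquad y\perp\omega. \tag{3.10}$$

The maximality of $q$ is now exactly (3.4) with $k=a/b$. This proves the second inclusion. Conversely, let $\omega\in Z_{a/(1-a)}$ with multiplier $y$. There is a unique $b>0$ for which (3.10) defines a unit vector, and $b\le1-a$. Then (3.4) holds with $k=a/b$, so that $\omega\in Y_a$. The argument also shows, by (3.5), that *$\omega$ determines $\zeta$*.

We next compute the Jacobian of the correspondence from $\zeta$ to $\omega$. Let $q=F(x)$ be a maximizer in (3.8), and set $\nu=(\omega+y)/|\omega+y|$. Then

$$\zeta=a\omega+t\nu,\qquad t=(1-a)(1+O(\delta)),\qquad \nu\cdot\omega=1-O(\varepsilon').$$

The point $x$ is critical for $H_\nu$, and $H_\nu(x)\ge E-\varepsilon$. By (ii) it is nondegenerate, so it continues to a smooth branch of critical points as $\nu$ varies in $\Sigma$. Along the branch define $q=F(x)$, $\omega=q/|q|$ and $\zeta=a\omega+t\nu$, where $t>0$ is chosen to make $|\zeta|=1$.

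Differentiating $J^T\nu=0$ gives $dq=K\,d\nu$. Here $K=JM_\nu^{-1}J^T$ maps $\nu^\perp$ into itself, and $K=\theta EI+O(\delta)$ on that space. Put $K_1=K/|q|=\theta I+O(\delta)$, and let $P$ be the restriction of $\Pi_\nu\Pi_\omega$ to $\nu^\perp$. Then $P=I+O(\delta)$ and $\det P=(\nu\cdot\omega)^2$. Moreover,

$$d\omega=\Pi_\omega K_1\,d\nu,\qquad \Pi_\nu\,d\zeta=(aPK_1+tI)\,d\nu.$$

The orthogonal projection between two hyperplanes has Jacobian equal to the cosine of the angle between their normals. Thus $\omega$ and $\zeta$, as functions of $\nu$, have Jacobians

$$(\nu\cdot\omega)\det K_1\qquad\text{and}\qquad\det(aPK_1+tI)/(\nu\cdot\zeta).$$

Both maps are local diffeomorphisms. The second Jacobian divided by the first is

$$\frac{\det\big(aI+t(PK_1)^{-1}\big)}{a+t/(\nu\cdot\omega)}=\Big(a+\frac{1-a}\theta\Big)^m e^{O(\delta m(1-a))}. \tag{3.11}$$

Indeed, the matrix in the numerator is $(a+(1-a)/\theta)I+O(\delta(1-a))$, and the denominator is $1+O(\delta(1-a))$.

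The set of pairs $(\zeta,x)$ for which $F(x)$ is a maximizer in (3.8) is compact. It is therefore covered by finitely many of these branches, on each of which $\omega$ is a diffeomorphic function of $\zeta$.

For almost every $\zeta$ the maximizer $q$ is unique. To see this, note that $h$ is Lipschitz on $\Sigma$. At a point of differentiability all maximizers have the same projection $\Pi_\zeta q$, and for fixed $\Pi_\zeta q$ the expression in (3.8) is strictly increasing in $\zeta\cdot q$. The exceptional $\zeta$ contribute a null set to $Y_a$, since the branches are smooth. Partition the remaining $\zeta$ into measurable sets, each served by one branch. Their images are disjoint because $\omega$ determines $\zeta$. By (3.11) and change of variables,

$$\sigma(Y_a)=\Big(a+\frac{1-a}\theta\Big)^{-m}e^{O(\delta m(1-a))}. \tag{3.12}$$

For $a=k/(1+k)$, the quantity in parentheses is $(\theta^{-1}+k)/(1+k)$. Its logarithm changes by $O(\delta/(1+k))$ when $k$ is multiplied by $1+O(\delta)$. Combining (3.7), (3.9) and (3.12), we obtain

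$$\sigma(X_r)=\pi(r)^me^{O(\delta m/(1+r))}.$$

In view of (3.6), this proves (3.1).

COROLLARY 2.1. *If $\xi$ is admissible and $m/n\to0$, then* (1.5) *holds.*

*Proof.* Put $\lambda=-m\log\pi(r)$. Since $\theta<1$, we have $m/(1+r)\le C\lambda$. By (3.1), the probability in question lies between $e^{-(1+C\delta)\lambda}$ and $e^{-(1-C\delta)\lambda}$, up to an error $e^{-cn}$. These bounds differ from $e^{-\lambda}$ by $O(\delta)$, uniformly in $\lambda\ge0$. Let $n\to\infty$ and then $\delta\to0$.

COROLLARY 2.2. *Let $\xi$ be admissible, $m\to\infty$ and $m/n\to0$. Then for each $t>0$,*

$$\Pr\{r^*\le tm\}\to\exp\Big(-\frac{1-\theta}{2\theta Et}\Big),$$

*and for each fixed $r\ge0$ one has $m^{-1}\log\Pr\{r^*\le r\}\to\log\pi(r)$.*

*Proof.* For the first assertion take $r=tm$ in (1.5). The second follows from (3.1), because $e^{-cn}$ is negligible compared with $\pi(r)^m$.

**4. The duality gap for a fixed penalty.** Corollary 2.2 says that a fixed penalty almost always leaves a gap when $m$ is large. For forms we can find its size. Throughout this section $\xi(t)=t^d$ with $d\ge3$, and

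$$\tau=\theta E,\qquad\kappa=(1-\theta)E.$$

We use the results of Subag and Zeitouni [12]. Let $x_j$ be the critical points of $f_0$, with one taken from each antipodal pair when $d$ is even. There are constants $\mu_n=-En+O(\log n)$ such that the numbers $s_j=nf_0(x_j)-\mu_n$ have the following properties.

(d) Their intensity at $s$ is $(1+o(1))e^{\kappa s}$, uniformly on any range $|s|\le a_n$ with $a_n=o(n)$. The minimum of the $s_j$ is bounded in probability [12, Prop. 3, Cor. 2]. (That the exponent equals $\kappa$ follows from [12, (2.6), (2.8)].)

(e) If $N$ is the number of $s_j$ in an interval within such a range, and $\mathbb EN\to\infty$, then $N/\mathbb EN\to1$ in probability [12, Prop. 4].

(f) Among distinct $x_j$ with $|s_j|\le a_n$, the largest value of $|x_i\cdot x_j|$ tends to $0$ in probability [11], [12, (5.2), (5.3)].

THEOREM 3. *Let $\xi(t)=t^d$ with $d\ge3$, and suppose $m\to\infty$ and $m/n\to0$. For each fixed $r\ge0$,*

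$$\frac nm\Big[p(0)-\sup_yg(y,r)\Big]\to\frac1{2\kappa}\log\frac1{\pi(r)}\quad\text{in probability}. \tag{4.1}$$

*The same limit holds with $g(0,r)$ in place of the supremum.*

*Proof.* Define

$$\ell(\lambda)=\frac{\log(1+\kappa\lambda)}{2\kappa},\qquad\lambda_r=\frac{2r}{1+2r\tau}.$$

Since $\tau+\kappa=E$, the right side of (4.1) equals $\ell(1/\tau)-\ell(\lambda_r)$. It will be enough to show that

$$np(0)-\mu_n=m\ell(1/\tau)+o(m), \tag{4.2}$$

$$ng(0,r)-\mu_n\ge m\ell(\lambda_r)-o(m),\qquad n\sup_yg(y,r)-\mu_n\le m\ell(\lambda_r)+o(m). \tag{4.3}$$

Here and below, assertions hold with probability tending to 1, and error terms are uniform in $j$. Fix $\Lambda>\ell(1/\tau)+5$, and retain only the indices with $s_j\le\Lambda m$. By (d) all of them have $s_j\ge-m$. Put $b_j=\sqrt n\,f(x_j)$. Given $f_0$, each $b_j$ is standard normal in $R^m$, and corresponding coordinates of $b_i$ and $b_j$ have correlation $(x_i\cdot x_j)^d$.

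We first expand about $x_j$; a scalar expansion of this kind appears in [12, Lemma 8]. Let $M=\nabla^2f_0(x_j)$, and let $D$ be the derivative of $f$ at $x_j$. Theorem 1, with $w=e_0$ and arbitrary $\delta$, gives $M\ge(c_0/2)I$ and $DM^{-1}D^T=\tau I+o(1)$. For $x=\exp_{x_j}v$ with $|v|$ of order at most $\sqrt{m/n}$, the derivative bounds give

$$nf_0(x)-\mu_n=s_j+\tfrac n2\,v^TMv+o(m),\qquad\sqrt n\,f(x)=b_j+\sqrt n\,Dv+o(\sqrt m).$$

Using the vector $v$ of (2.6), we obtain

$$np(b/\sqrt n)-\mu_n\le s_j+\frac{|b-b_j|^2}{2\tau}+o(m)\quad\text{if }|b-b_j|\le\Lambda\sqrt m. \tag{4.4}$$

In the other direction, suppose $nf_0(x)-\mu_n\le\Lambda m$. The component of $\{f_0\le f_0(x)\}$ containing $x$ contains a local minimizer. After changing the sign of $x$ if necessary when $d$ is even, this minimizer is a retained $x_j$. As in the proof of (c), the component lies in a ball on which $f_0$ is uniformly convex. Hence the distance from $x$ to $x_j$ is of order at most $\sqrt{m/n}$. Since $v^TMv\ge(Dv)^T(DM^{-1}D^T)^{-1}Dv$, it follows that

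$$nf_0(x)-\mu_n\ge s_j+\frac{|\sqrt n\,f(x)-b_j|^2}{2\tau}-o(m). \tag{4.5}$$

We shall also use the identity

$$\min_b\Big\{\frac{|b-b_j|^2}{2\tau}+r|b|^2\Big\}=\frac{\lambda_r}2|b_j|^2, \tag{4.6}$$

where the minimum is attained at $b=b_j/(1+2r\tau)$.

Fix $\lambda\in[0,1/\tau]$. By (d) and Markov's inequality, the expected number of indices with $-m\le s_j\le\Lambda m$ and $s_j+\lambda|b_j|^2/2\le T$ is at most

$$2\int_{-m}^{\Lambda m}e^{\kappa s}\,\mathbb E\,e^{\kappa(T-s-\lambda|b|^2/2)}\,ds=2(\Lambda+1)m\,e^{\kappa T}(1+\kappa\lambda)^{-m/2},$$

where $b$ is standard normal. Therefore

$$\min_j\{s_j+\lambda|b_j|^2/2\}\ge m\ell(\lambda)-o(m).$$

Together with (4.5) and (4.6), this proves the lower bounds in (4.2) and (4.3). Points with $nf_0(x)-\mu_n>\Lambda m$ satisfy those bounds trivially.

For the upper bounds, set $z=1/(1+\kappa\lambda)$ and $I(z)=(z-1-\log z)/2$. Then

$$\Pr\{|b|^2\le zm\}=e^{-mI(z)+o(m)},\qquad I(z)/\kappa+\lambda z/2=\ell(\lambda).$$

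Fix a small $\eta>0$ and an integer $k$, and put $t=(I(z)+\eta)/\kappa$. By (d) and (e), there are $e^{\kappa tm+O(1)}$ indices with $s_j\in[tm-1,tm]$. Condition on $f_0$, and divide these indices into $k$ groups of nearly equal size. By (f), on the set $|b_i|^2,|b_j|^2\le2m$ the joint density of two distinct vectors is at most $e^{o(m)}$ times the product of their densities.

In each group, the expected number of $j$ with $|b_j|^2\le zm$ is $e^{\eta m+o(m)}$. The second moment inequality shows that such a $j$ exists with probability at least $e^{-o(m)}$. The minimum of $|b_j|$ over the group is a 1-Lipschitz function of the Gaussian coefficients of $f$. By concentration, this minimum is at most $\sqrt{zm}+o(\sqrt m)$ with probability tending to 1. Select a minimizing index from each group.

The selected vectors cannot be much aligned. For independent standard normal vectors, the directions are independent of the lengths, and the cosine of their angle exceeds $5\sqrt\eta/2$ with probability at most $e^{-25\eta m/8}$. Hence the expected number of pairs, among all the indices in the groups, with

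$$|b_i|^2,\,|b_j|^2\le(z+o(1))m,\qquad b_i\cdot b_j\ge5\sqrt\eta\,m$$

is at most $\exp(2\eta m-25\eta m/8+o(m))$. This tends to $0$. The average $\bar b$ of the selected vectors consequently satisfies

$$|\bar b|^2\le(2/k+5\sqrt\eta)\,m. \tag{4.7}$$

Take first $\lambda=1/\tau$. Apply (4.4) to one selected index with $b=0$, and let $\eta\to0$. This completes the proof of (4.2).

Take next $\lambda=\lambda_r$, and for the selected indices define

$$u_j=\frac{b_j-\bar b}{(1+2r\tau)\sqrt n}.$$

These vectors sum to zero. By (1.1), for every $y$,

$$g(y,r)\le\frac1k\sum_j\big[p(u_j)+r|u_j|^2\big].$$

Now (4.4), (4.6) and (4.7) give

$$n\sup_yg(y,r)-\mu_n\le m\big[\ell(\lambda_r)+O(k^{-1/2}+\eta^{1/4})+o(1)\big].$$

Letting $k\to\infty$ and $\eta\to0$, we obtain the remaining inequality in (4.3).

*Example.* For forms, $R=dE$, so that

$$\theta=\frac d{2(d-1)}\left(1-\sqrt{1-\frac{4(d-1)}{dE^2}}\right).$$

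For cubic forms, $E\approx1.657$ and $\theta\approx0.62$. Let $m\to\infty$ and $m/n\to0$. The distribution function of $r^*/m$ tends to approximately $e^{-0.183/t}$, and the median of $r^*$ is about $0.26\,m$. The ordinary duality gap is about $0.38\,m/n$. By the last assertion of Theorem 3, optimizing the multipliers does not improve on the pure penalty method to leading order while $r$ is fixed. Yet with a penalty of order $m$, the multipliers close the gap exactly with probability as near 1 as desired.

*Remark.* The proofs use property (c) in an essential way. They do not cover the marginal case $R=2\sqrt{\xi''(1)}$, which includes quadratic forms, and we have not treated inequality constraints. When $m/n$ tends to a small positive limit, Theorem 2 shows that $r^*$ is of order $n$ in probability, but it does not identify an exact limiting law.

## REFERENCES

[1] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math., 66 (2013), pp. 165–201.

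[2] S. Burer and Y. Ye, *Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs*, Math. Program., 181 (2020), pp. 1–17.

[3] S. Chatterjee, A. Dembo and J. Ding, *On level sets of Gaussian fields*, preprint, 2013.

[4] W.-K. Chen and A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys., 350 (2017), pp. 129–173.

[5] M. V. Dolgopolik, *Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems*, arXiv:2508.16462.

[6] X. Gu, S. Ahmed and S. S. Dey, *Exact augmented Lagrangian duality for mixed integer quadratic programming*, SIAM J. Optim., 30 (2020), pp. 781–797.

[7] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control, 12 (1974), pp. 268–285.

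[8] O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations, 32 (2007), pp. 557–578.

[9] M. Sellke, *On marginal stability in low temperature spherical spin glasses*, arXiv:2409.15728.

[10] A. Shapiro and J. Sun, *Some properties of the augmented Lagrangian in cone constrained optimization*, Math. Oper. Res., 29 (2004), pp. 479–491.

[11] E. Subag, *The complexity of spherical p-spin models—a second moment approach*, Ann. Probab., 45 (2017), pp. 3385–3450.

[12] E. Subag and O. Zeitouni, *The extremal process of critical points of the pure p-spin spherical spin glass model*, Probab. Theory Related Fields, 168 (2017), pp. 773–820. (Numbering follows arXiv:1509.03098.)

[13] H. Yoshino and T. Rizzo, *Stepwise responses in mesoscopic glassy systems: a mean-field approach*, Phys. Rev. B, 77 (2008), 104429.
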